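# Convergence of Asynchronous Cellular Learning Automata: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The main theorem of Beigy and Meybodi asserts that an asynchronous cellular learning automaton with a uniform commutative rule converges to a deterministic, stable and compatible configuration. We show that this is false: such a rule may have no deterministic compatible configuration at all. We give a short proof of a corrected theorem for all rules with a potential, and determine which commutative rules on a ring have one.**

## I. Introduction

A learning automaton repeatedly draws an action and shifts probability towards the actions that are rewarded. In an asynchronous cellular learning automaton (ACLA), one such automaton occupies each cell of a network. The cells wake at random, and a local rule rewards each active cell according to the latest actions in its neighborhood.

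Beigy and Meybodi [1] state two main convergence theorems. Their Theorem 4 concerns rules whose expected rewards form a gradient, and their Theorem 6 applies it to uniform commutative rules. The argument, like that of Sastry, Phansalkar and Thathachar [2], passes to a differential equation by a weak convergence theorem [3] and then classifies the equilibria.

**Neither theorem can be proved as printed, because both are false.** Theorem 6 rests on an incorrect derivative and fails for every learning rate. Theorem 4 needs qualifications concerning the initial configuration and the word "always". We prove it with these qualifications, under a weaker hypothesis on the rule. For nondegenerate potentials we also obtain the deterministic limit claimed in Theorem 6.

The closest rigorous work concerns the differential equation. Kleinberg, Piliouras and Tardos [4] used the vanishing trace of the Jacobian to restrict the stable equilibria, and Lemma 5 follows their idea. For linear congestion and network coordination games, Panageas and Piliouras [5] proved convergence to a single point by the method of Losert and Akin [6]. They excluded unstable limits with the center-stable manifold theorem.

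Our simplification is an explicit correction term for the outdated actions of sleeping cells. This one estimate yields both the differential equation and the convergence of the random process over infinite time. We need no weak convergence theory, no classification of equilibria and no invariant manifolds. The only input beyond basic analysis and martingale theory is the Łojasiewicz inequality, and Remark 1 removes it for commutative rules on rings of four or more cells.

The devices themselves are classical. The correction term solves a Poisson equation, as in [7]. Supermartingale bounds on absorption go back to Norman [8], and the synchronous finite-time approximation appears in [2], [9]. Lemma 3 combines Akin's square-root coordinates [10] with Łojasiewicz's length argument [11]. Lemma 4 uses Lyapunov's quadratic form for instability, with a covering argument as in [5].

Section II fixes the model, and Section III proves the convergence theorem. Section IV treats commutative rules. Section V gives examples, and Section VI concludes.

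## II. Asynchronous Cellular Learning Automata

There are $n$ cells, each with finitely many actions. The reward of cell $i$ at an action profile $\alpha$ is $F^i(\alpha)\in[0,1]$. At time $k$ the cell holds a probability vector $p_i(k)$ and its latest action $\alpha_i(k)$, with $\alpha(0)$ arbitrary.

At each step the cells are activated independently, with probabilities $\rho_i>0$. An inactive cell changes nothing. Each active cell draws $\alpha_i(k+1)$ from $p_i(k)$, and then makes the $L_{R-I}$ update

$$p_i(k+1)=p_i(k)+a_iF^i(\alpha(k+1))\,\big(e_{\alpha_i(k+1)}-p_i(k)\big),\tag{1}$$

where $e_r$ is a unit vector and $0<a_i<1$. We take the small-rate limit at fixed ratios: $a_i=ac_i$ with $c_i>0$ fixed and $a\to0$. Put $\lambda_i=c_i\rho_i$.

### A. Definitions and Notation

The configurations $p=(p_1,\dots,p_n)$ form a product of simplices $\mathcal K$, whose corners are the *deterministic* configurations. Derivatives and Lebesgue measure are taken in the affine hull of $\mathcal K$. We write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the Euclidean norm.

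Let $d_{ir}(p)$ be the expected reward of cell $i$ when it plays $r$ and the other cells draw independently from $p$. Set

$$g_{ir}(p)=d_{ir}(p)-\sum_s p_{is}d_{is}(p),\qquad f_{ir}(p)=\lambda_i\,p_{ir}\,g_{ir}(p).$$

Note that $\sum_r p_{ir}g_{ir}(p)=0$.

*Definition 1:* A configuration $q$ is *compatible* if $g_{ir}(q)\le0$ for all $i,r$, so that no cell gains by changing its own vector. In that case $g_{ir}(q)=0$ whenever $q_{ir}>0$, and $f(q)=0$. A corner $q$ is *fully compatible* if $g_{ir}(q)<0$ whenever $q_{ir}=0$.

*Definition 2:* The *mean path* is the solution of $\dot x=f(x)$ with $x(0)=p(0)$. A zero of $f$ is *linearly stable* if the Jacobian of $f$ there has no eigenvalue with positive real part.

The mean path preserves the sums $\sum_r x_{ir}=1$ and satisfies

$$x_{ir}(t)=x_{ir}(0)\exp\Big(\lambda_i\int_0^t g_{ir}(x(s))\,ds\Big).\tag{2}$$

Hence $\mathcal K$ and each of its faces are invariant in both time directions.

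*Definition 3:* A *potential* [12] is a function $V$ of the action profile such that changing the action of any one cell $i$ changes $V$ and $F^i$ by the same amount.

We extend $V$ to $\mathcal K$ by taking expectations. It is then affine in each $p_i$, and its derivative at $p$ in a direction $v$ is $v\cdot g(p)$. Theorem 4 of [1] assumes a function $\mathcal D$ with $\partial\mathcal D/\partial p_{ir}=c\,d_{ir}$. Integration along the edges of $\mathcal K$ shows that the corner values of $\mathcal D/c$ form a potential.

*Definition 4:* A potential $V$ is *degenerate* if, at some non-corner $q$, its restriction to the smallest face containing $q$ has zero gradient and zero Hessian. Otherwise it is *nondegenerate*.

## III. Behavior of Asynchronous Cellular Learning Automata

The expected increment of $p(k)$ depends on the outdated actions $\alpha(k)$. The first lemma removes this dependence to first order. We write $\mathrm E_k$ for expectation given the history up to time $k$.

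*Lemma 1:* For any rule there are a function $h$ and a constant $C$, independent of $a$, such that $y(k)=p(k)+a\,h(p(k),\alpha(k))$ satisfies, for every corner $q$,

$$|y(k)-p(k)|\le Ca\,|p(k)-q|,\tag{3}$$

$$\big|\mathrm E_k\,y(k+1)-y(k)-af(p(k))\big|\le Ca^2\,|p(k)-q|.\tag{4}$$

*Proof:* Define

$$\hat f_{ir}(p,\pi)=\lambda_ip_{ir}\Big(d_{ir}(\pi)-\sum_sp_{is}d_{is}(\pi)\Big),\qquad \pi^l_j(p,\alpha)=p_j+(1-\rho_j)^l(e_{\alpha_j}-p_j),$$

$$h(p,\alpha)=\sum_{l\ge1}\big[\hat f(p,\pi^l(p,\alpha))-f(p)\big].$$

Since $\hat f(p,p)=f(p)$, the terms are polynomials in $p$ of bounded degree whose coefficients decay geometrically in $l$. Each term vanishes when $p$ is a corner. So $h$ is Lipschitz in $p$ and vanishes at the corners, which gives (3).

Write $(p,\alpha)$ and $(p',\alpha')$ for the states at times $k$ and $k+1$. Given the history, the actions $\alpha'_j$ are independent with laws $\pi^1_j(p,\alpha)$. By (1),

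$$\mathrm E_k\,p'=p+a\hat f(p,\pi^1(p,\alpha)).$$

Also $\mathrm E_k\,\pi_j^l(p,\alpha')=\pi_j^{l+1}(p,\alpha)$, and $\hat f(p,\pi)$ is affine in each $\pi_j$. Taking expectations therefore shifts the series by one term:

$$\mathrm E_k\,h(p,\alpha')=h(p,\alpha)-\hat f(p,\pi^1(p,\alpha))+f(p).$$

Together these give $\mathrm E_k[p'+ah(p,\alpha')]=y(k)+af(p)$. Replacing $h(p,\alpha')$ by $h(p',\alpha')$ costs $O(a\,\mathrm E_k|p'-p|)$. This proves (4), because

$$\mathrm E_k|p_i'-p_i|\le a_i\sum_rp_{ir}\big(|e_r-q_i|+|q_i-p_i|\big)=2a_i|p_i-q_i|.\qquad\blacksquare$$

*Lemma 2:* The following hold for any rule.

(a) For each $T$, $\ \mathrm E\max_{k\le T/a}|p(k)-x(ak)|=O(\sqrt a)$.

(b) A fully compatible corner $q$ is asymptotically stable. If $x(t)\to q$, then $\Pr[\,\lim_k p(k)=q\,]\to1$ as $a\to0$.

*Proof:* (a) By (3) and (4), for $k\le T/a$,

$$p(k)=p(0)+a\sum_{j<k}f(p(j))+M(k)+O(a),$$

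where $M(k)=\sum_{j<k}\big(y(j+1)-\mathrm E_j\,y(j+1)\big)$ is a martingale with increments $O(a)$. The sequence $x(ak)$ satisfies the same relation without $M$. Doob's inequality gives $\mathrm E\max_{k\le T/a}|M(k)|=O(\sqrt a)$, and the discrete Gronwall inequality gives (a).

(b) Let $\ell(v)$ be the sum of the coordinates $v_{ir}$ for which $q_{ir}=0$. This function is linear, and $\ell(p)=|p-q|/2$ on $\mathcal K$. By continuity of $g$ there are $\gamma,\delta>0$ such that $\ell(f(p))\le-2\gamma\ell(p)$ whenever $\ell(p)\le\delta$. This proves asymptotic stability.

For small $a$, (3) gives $\tfrac12\ell(p(k))\le\ell(y(k))\le2\ell(p(k))$, and (4) gives

$$\mathrm E_k\,\ell(y(k+1))\le\ell(y(k))-a\gamma\,\ell(p(k))\quad\text{if }\ell(p(k))\le\delta.\tag{5}$$

Let $k_0=\lfloor T/a\rfloor$, and let $\tau$ be the first $k\ge k_0$ with $\ell(p(k))>\delta$. From time $k_0$ on, $\ell(y(k\wedge\tau))$ is a nonnegative supermartingale. Hence $\Pr[\tau<\infty]\le4\,\mathrm E\,\ell(p(k_0))/\delta$.

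Summing (5) shows that $\sum_{k_0\le k<\tau}\ell(p(k))$ has finite mean, so $p(k)\to q$ almost surely on $\{\tau=\infty\}$. By (a),

$$\limsup_{a\to0}\Pr[\,p(k)\not\to q\,]\le4\,\ell(x(T))/\delta.$$

Now let $T\to\infty$. ∎

### A. Equilibrium Points

We use the Łojasiewicz inequality [11]: *if $W$ is real analytic near $z^*$, there are $\theta\in(0,1)$ and $C>0$ such that $|W(z)-W(z^*)|^\theta\le C\|\nabla W(z)\|$ on a ball about $z^*$.*

*Lemma 3:* If the rule has a potential and $p(0)$ is interior, the mean path converges to a compatible configuration.

*Proof:* Let $W(z)$ be the value of $V$ at the configuration with entries $z_{ir}^2/\sum_sz_{is}^2$. Along the path $z_{ir}=\sqrt{x_{ir}}$,

$$\frac{\partial W}{\partial z_{ir}}=2z_{ir}g_{ir}(x),\qquad \dot z_{ir}=\frac{\lambda_i}4\frac{\partial W}{\partial z_{ir}}.$$

Hence $\dot W\ge\kappa\|\nabla W\|\|\dot z\|$, where $\kappa=\min\lambda_i/\max\lambda_i$.

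Let $z^*$ be a limit point of $z(t)$. Then $\varepsilon(t)=W(z^*)-W(z(t))$ decreases to zero. If it reaches zero, the path is constant from then on. Otherwise, while $z(t)$ lies in the Łojasiewicz ball,

$$-\frac{d}{dt}\,\varepsilon^{1-\theta}\ge\frac{(1-\theta)\kappa}{C}\,\|\dot z\|.$$

So the distance traveled between time $t$ and the next exit from the ball is $O(\varepsilon(t)^{1-\theta})$. If we take $t$ large with $z(t)$ near $z^*$, no exit can occur and the remaining length is finite. Thus $x(t)$ has a limit $q$. If some $g_{ir}(q)$ were positive, (2) would give $x_{ir}(t)\to\infty$. ∎

### B. The Stability Property

*Lemma 4:* For any rule, the initial configurations whose mean paths converge to a zero of $f$ that is not linearly stable form a null set.

*Proof:* Let $J$ be the Jacobian at such a zero. Choose $\mu>0$ so that $A=J-\mu I$ has an eigenvalue with positive real part and none on the imaginary axis. Split $v=v_++v_-$ along the expanding and contracting subspaces of $A$. The quadratic form

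$$Q(v)=\int_0^\infty\big(\|e^{-sA}v_+\|^2-\|e^{sA}v_-\|^2\big)\,ds$$

satisfies $\nabla Q(v)\cdot Jv=2\mu Q(v)+\|v_+\|^2+\|v_-\|^2$.

Let $v$ be the difference of two mean paths in a closed ball $B$ about the zero. If $B$ is small enough, $\|\dot v-Jv\|$ is so small a multiple of $\|v\|$ that $\frac d{dt}Q(v)\ge2\mu Q(v)$. So two paths with $Q(v(0))>0$ cannot both stay in $B$.

Fix $u\ne0$ in the expanding subspace, so that $Q(u)>0$. The closed set $Z_B$ of configurations whose forward paths stay in $B$ meets each line parallel to $u$ at most once. By Fubini's theorem it is null.

The interiors of countably many such balls cover all the zeros in question. A path converging to one of these zeros lies in one of the corresponding sets $Z_B$ at some integer time. The backward flow is Lipschitz at each fixed time, so it preserves null sets. ∎

*Lemma 5:* If the rule has a nondegenerate potential, every compatible and linearly stable configuration $q$ is a fully compatible corner.

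*Proof:* Restrict $V$ and $f$ to the smallest face containing $q$. There $\nabla V(q)=0$ and $f(p)=\Gamma(p)\nabla V(p)$, where $\Gamma(p)$ is block diagonal with blocks $\lambda_i(\operatorname{diag}p_i-p_ip_i^{\mathsf T})$. The quadratic form of $\Gamma=\Gamma(q)$ is a weighted sum of variances, so it is positive definite on the directions of the face.

Let $H$ be the Hessian of $V$ on the face at $q$. The Jacobian on the face is $\Gamma H$, which is similar to $\Gamma^{1/2}H\Gamma^{1/2}$. Linear stability therefore makes $H$ negative semidefinite. Since $V$ is affine in each $p_i$, the form $H$ has zero diagonal in a basis whose vectors each involve one cell. Hence $H=0$, and nondegeneracy forces $q$ to be a corner.

Finally, if $g_{ir}(q)=0$ with $q_{ir}=0$, then $V$ is constant on an edge. This also contradicts nondegeneracy. ∎

### C. Convergence Results

*Theorem 1:* Suppose that the rule has a potential.

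1. For every interior $p(0)$, the mean path converges to a compatible configuration $q$, and $\lim_{t\to\infty}\lim_{a\to0}\mathrm E\,|p(\lfloor t/a\rfloor)-q|=0$.
2. For almost every $p(0)$, this $q$ is linearly stable.
3. If the potential is nondegenerate, then for almost every $p(0)$ the configuration $q$ is deterministic, fully compatible and asymptotically stable, and
$$\lim_{a\to0}\Pr\Big[\lim_{k\to\infty}p(k)=q\Big]=1.$$

*Proof:* Lemmas 3 and 2(a) give part 1. Lemma 4 then gives part 2, and Lemmas 5 and 2(b) give part 3. ∎

For a boundary $p(0)$, the theorem applies after deleting the actions of probability zero, which are never drawn.

## IV. Asynchronous Cellular Learning Automata with Commutative Rules

We consider the linear ACLA of [1], with $F^i(\alpha)=F(\alpha_{i-1},\alpha_i,\alpha_{i+1})$ and indices modulo $n\ge3$. The rule is *commutative* if $F$ is invariant under cyclic shifts of its arguments. Our counterexamples are invariant under all permutations.

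*Theorem 2:* Let $n\ge4$ be prime to 3, and let the actions be $0,1,2$. Fix $\beta\in[0,1)$, and put

$$F(r,s,w)=\begin{cases}1&\text{if } r+s+w\equiv1\pmod 3,\\ \beta&\text{otherwise.}\end{cases}$$

This uniform commutative rule has no deterministic compatible configuration. If $\beta>0$, then for all learning rates and initial configurations the ACLA converges to a compatible configuration with probability zero.

*Proof:* Whatever its neighbors play, a cell has an action that earns 1. At a compatible corner we therefore have $\alpha_{i-1}+\alpha_i+\alpha_{i+1}\equiv1$ for every $i$. Summing over $i$ gives $0\equiv n\pmod3$, a contradiction.

Almost surely every cell is activated infinitely often. Each activation moves $p_i$ by at least $a_i\beta$ times its distance from the nearest unit vector. So for $\beta>0$, any limit of $p(k)$ is a corner. ∎

The ends of the array are not specified in [1], but padding them with the fixed action 0 does not help. Take three cells. Let $F$ equal $1$ on the multisets $\{0,1,2\},\{1,1,1\},\{2,2,2\}$, equal $3/4$ on $\{0,0,1\}$, and equal $1/2$ otherwise. At a compatible corner, a middle action $0,1,2$ forces both end cells to play $1,2,1$, respectively. This in turn forces the middle action to be $1,2,1$, a contradiction in each case.

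The error in [1] is the identity $\partial\mathcal D/\partial p_{ir}=3d_{ir}$ for the total expected reward $\mathcal D$. With $F$ extended multilinearly, the derivative is

$$F(p_{i-2},p_{i-1},e_r)+F(p_{i-1},e_r,p_{i+1})+F(e_r,p_{i+1},p_{i+2}).$$

The middle term is $d_{ir}$. For $n\ge4$ the other two involve different pairs of cells, and commutativity does not make them equal to it. The following theorem replaces Theorem 6 of [1].

*Theorem 3:* A uniform commutative rule on the ring has a potential if and only if $n=3$ or

$$F(r,s,w)=\varphi(r,s)+\varphi(s,w)+\varphi(w,r)\tag{6}$$

for some function $\varphi$. In these cases parts 1 and 2 of Theorem 1 hold. If (6) holds and the rule has no ties, meaning that $s\mapsto F(r,s,w)$ is injective for all $r,w$, then part 3 holds as well.

*Proof:* For $n=3$ take $V=F(\alpha_1,\alpha_2,\alpha_3)$. Under (6) take $V=\sum_i\varphi(\alpha_i,\alpha_{i+1})$. The latter has degree at most two on $\mathcal K$. If it is degenerate, it is therefore constant on a face of positive dimension, and the rule has a tie.

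Conversely, let $n\ge4$ and let $V$ be a potential. Let $\Delta_j$ subtract from a function its value when cell $j$ is reset to a fixed reference action. These operators commute, and $\Delta_jV=\Delta_jF^j$. Hence

$$\Delta_1\Delta_2\Delta_3F^2=\Delta_1\Delta_2\Delta_3V=\Delta_1\Delta_2\Delta_3F^1=0,$$

because $F^1$ does not involve cell 3. Expanding the left side writes $F(r,s,w)$ as $\varphi_1(r,s)+\varphi_2(s,w)+\varphi_3(w,r)$. Averaging over cyclic shifts gives (6) with $\varphi=(\varphi_1+\varphi_2+\varphi_3)/3$. ∎

*Remark 1:* When $V$ has degree at most two, as under (6), the entropy argument of [6], [5] replaces the Łojasiewicz inequality in Lemma 3. The derivative $\dot V=\sum\lambda_ix_{ir}g_{ir}(x)^2\ge0$ is integrable and uniformly continuous, so it tends to zero. A limit point $q$ of the path therefore has $f(q)=0$ and $V(q)\ge V(x(t))$. As $V$ is quadratic,

$$0\le2\big(V(q)-V(x)\big)=(q-x)\cdot\big(g(x)+g(q)\big)=q\cdot g(x)-x\cdot g(q).$$

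The function

$$R(x)=\sum_{q_{ir}>0}\frac{q_{ir}}{\lambda_i}\log\frac{q_{ir}}{x_{ir}}+\sum_{g_{ir}(q)<0}\frac{2x_{ir}}{\lambda_i}$$

is continuous near $q$, zero at $q$ and positive elsewhere. By the preceding inequality, whenever the path is near $q$,

$$\dot R\le\sum_{g_{ir}(q)<0}x_{ir}\big(2g_{ir}(x)-g_{ir}(q)\big)\le0.$$

The path comes arbitrarily close to $q$, so it is eventually trapped in every neighborhood of $q$. Thus $x(t)\to q$.

## V. Examples

All the examples use uniform commutative rules on a ring with actions $0,1$. The first three have potentials and explain the qualifications in Theorem 1.

*1) Boundary starts and "always".* Let $F=(3+r+s+w)/6$, which satisfies the hypothesis of Theorem 4 of [1] when $n=3$. The only compatible configuration has every cell playing 1. It is never approached if $p_{11}(0)=0$, although [1] allows every non-corner start. Even from an interior start, cell 1 never draws action 1 with probability at least

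$$\prod_{j\ge0}\big(1-p_{11}(0)(1-a_1/2)^j\big)>0.$$

So the probability in part 3 is below one for every $a>0$.

*2) The null set.* In (6) take $\varphi(0,0)=1/6$, $\varphi(1,1)=1/3$ and $\varphi=0$ otherwise. When $m$ of its two neighbors play 1, a cell's advantage from playing 1 is $(3m-2)/6$, so there are no ties. The configuration with all $p_{i1}=1/3$ is compatible, and its mean path is constant. By Lemma 5 it is not linearly stable.

*3) Degeneracy.* If $F\equiv0$, the configuration never moves, so the limit need not be deterministic.

*4) Periodic mean paths.* Without a potential, even the mean path can fail to converge. Let $n=4$ and $\lambda_i=1$. Let $F=1$ if $r+s+w$ is odd and $F=0$ otherwise, which is rule $(150)_2$ in the numbering of [1]. In the coordinates $u_i=\frac12\log(x_{i1}/x_{i0})$,

$$2\dot u_i=\tanh u_{i-1}\tanh u_{i+1}.$$

Write $(u_1,u_2,u_3,u_4)=(u+\xi,\,v+\eta,\,u-\xi,\,v-\eta)$, and let $G_\xi$ be a primitive of $\tanh(u+\xi)\tanh(u-\xi)$ in $u$. Then $\xi$ and $\eta$ are constant, $2\dot u=G_\eta'(v)$ and $2\dot v=G_\xi'(u)$. For $\xi,\eta>0$, the conserved quantity $G_\xi(u)-G_\eta(v)$ has a minimum at $(\xi,-\eta)$ with positive definite Hessian. Hence a nonempty open set of initial configurations has nonconstant periodic mean paths.

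## VI. Conclusions

Commutativity does not make an ACLA converge to a compatible configuration. A potential does, in the sense of Theorem 1, and on rings of four or more cells the commutative rules with a potential are exactly those of the form (6). For degenerate potentials we have proved only linear stability of the typical limit, and we leave its Lyapunov stability open. We have not treated learning rates whose ratios vary as they tend to zero.
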